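# The Sharp Convergence Rate of SMO for Hard and Soft Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**—López and Dorronsoro proved that SMO with the maximal violating pair converges linearly on hard–margin SVM problems, even for a singular kernel matrix. Their rate starts after an unquantified number of iterations and involves a count of the rearrangements of the $N$ multipliers. We give an explicit rate that holds from the first iteration, for hard and soft margins and for every positive semidefinite kernel matrix. The dual error is halved every $O(\kappa N\log^2N)$ iterations, where $\kappa$ is the ratio of the top eigenvalue of the centered kernel matrix to the quadratic growth constant of the dual. This ratio is always finite and never exceeds the usual condition number. Explicit rates follow for the weights, the multipliers and the KKT gap. We also prove a matching lower bound. Over all feasible starting points and all kernel matrices with condition number at most $\kappa$, the worst–case number of iterations needed to reduce the error by a factor $\epsilon$ is $\Theta(\kappa N\log^2N\,\log(1/\epsilon))$.

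## I. INTRODUCTION

Let $X_1,\dots,X_N$ be patterns with labels $y_i=\pm1$ and kernel matrix $K=(X_i\cdot X_j)$. Training an SVM amounts to minimizing

$$\mathcal D=\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}-\sum_i\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le C,\ \ \sum_i y_i\alpha_i=0. \tag{1}$$

A finite $C$ gives the $L_1$ soft–margin problem. The value $C=\infty$ gives the hard–margin problem, for which the sample is assumed to be linearly separable. We study Platt's SMO [1] with the maximal violating pair rule of Keerthi et al. [2].

Lin [3] and Chen, Fan and Lin [4] proved an asymptotic linear rate for nondegenerate problems with $K$ positive definite. For suitably implemented steepest descent methods, List and Simon [5] obtained $O(1/\epsilon)$ iterations in general and $O(\log(1/\epsilon))$ in the strictly convex case. López and Dorronsoro [6] removed positive definiteness for hard margins and left the soft–margin case open. Their rate applies once SMO works only with patterns on the supporting hyperplanes.

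The main obstacle is that an iteration clipped by the box constraints may gain almost nothing. In [6], runs of such iterations are bounded by counting rearrangements of the multipliers. A similar factorial bound appears in Lacoste-Julien and Jaggi's analysis of the pairwise Frank–Wolfe method [7]. Ramesh et al. [8] leave open whether clipping can cost exponentially many iterations, and prove good rates for other greedy rules. Global linear rates without strict convexity are also known for cyclic descent without a bias term [9], [10], random pairs [11], safeguarded almost cyclic pairs [12], and transfers combined with away steps [13]. These results concern algorithms other than the classical one.

We determine the rate of the classical algorithm. Let $h^t$ be the dual error after $t$ iterations, $\Lambda$ the top eigenvalue of the centered kernel matrix, and $\mu>0$ the quadratic growth constant of (1). For every $C\in(0,\infty]$, every feasible starting point and every $t\ge0$, we prove that

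$$h^t\le 2^{-\lfloor t/M\rfloor}h^0,\qquad M\le N\Big(40+153\,\frac{\Lambda}{\mu}\,\lceil\log_2 2N\rceil^2\Big). \tag{2}$$

For comparison, even a bound of $O(N)$ clipped iterations per unclipped one would only give $M=O(N^2\Lambda/\mu)$ by the usual argument. We then show that (2) is optimal up to an absolute constant, including the squared logarithm.

Several ingredients have earlier sources. Our classification of clipped iterations refines those of [6], [7]. Comparing two iterates through an intermediate one with smallest gap is in the spirit of Jones's argument for projection pursuit [14]. We count clipped iterations with the dyadic decomposition behind the Rademacher–Menshov inequality. Our example uses the discrete Hilbert kernel, the classical tool for showing that this inequality is sharp [15]. A squared logarithm also occurs in Oswald's worst–case analysis of cyclic SOR [16]. There it comes from the cyclic order, whereas here it comes entirely from clipping.

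Section II fixes the notation and collects standard estimates. Section III proves (2) and the rates for the other SMO sequences, Section IV proves the lower bound, and Section V discusses the results.

## II. THE SMO ALGORITHM AND ITS BASIC ESTIMATES

We assume that both labels occur and that the patterns are not all equal. We work with the variables $\beta_i=y_i\alpha_i$. They satisfy $\sum_i\beta_i=0$ and $\beta_i^-\le\beta_i\le\beta_i^+$, where $(\beta_i^-,\beta_i^+)$ is $(0,C)$ if $y_i=1$ and $(-C,0)$ otherwise. A variable is *free* if both inequalities are strict. The weight vector and the gradient $g$ of $\mathcal D$ are

$$W=\sum_i\beta_iX_i,\qquad g_i=W\cdot X_i-y_i .$$

A star denotes values at an optimum, and $h(\beta)=\mathcal D(\beta)-\mathcal D^*$.

SMO selects, with ties broken arbitrarily,

$$U\in\arg\max\{g_i:\beta_i>\beta_i^-\},\qquad L\in\arg\min\{g_i:\beta_i<\beta_i^+\}.$$

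The KKT gap $\Delta=\max\{g_U-g_L,0\}$ vanishes exactly at the optima. If SMO reaches an optimum it stops, and we extend its sequences as constants. Otherwise it decreases $\beta_U$ and increases $\beta_L$ by

$$s=\min\{\Delta/\|Z\|^2,\ \beta_U-\beta_U^-,\ \beta_L^+-\beta_L\},\qquad Z=X_U-X_L,$$

where $\Delta/0=\infty$. The iteration is *clipped* if $s$ equals one of the last two terms. With superscripts for the iteration number, we have

$$h^t-h^{t+1}=s^t\Delta^t-\tfrac12(s^t)^2\|Z^t\|^2\ge\tfrac12s^t\Delta^t. \tag{3}$$

Let $D=\max_{i,j}\|X_i-X_j\|$. An unclipped iteration satisfies

$$h^t-h^{t+1}=\frac{(\Delta^t)^2}{2\|Z^t\|^2}\ge\frac{(\Delta^t)^2}{2D^2}. \tag{4}$$

For feasible $\beta,\beta'$ with weights $W,W'$,

$$\tfrac12\|W'-W\|^2=h(\beta')-h(\beta)+g(\beta)\cdot(\beta-\beta'), \tag{5}$$

$$g(\beta)\cdot(\beta-\beta')\le\tfrac12\Delta(\beta)\|\beta-\beta'\|_1. \tag{6}$$

Here (5) is the Taylor expansion of $\mathcal D$. For (6), note that $\beta_i>\beta_i'$ implies $g_i\le g_U$, that $\beta_i<\beta'_i$ implies $g_i\ge g_L$, and that the positive and negative parts of $\beta-\beta'$ have the same sum. Taking one of the two points to be optimal gives

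$$\tfrac12\|W-W^*\|^2\le h(\beta)\le\tfrac12\Delta(\beta)\|\beta-\beta^*\|_1. \tag{7}$$

Assume $h^0>0$, let $\operatorname{dist}(\beta)$ be the Euclidean distance to the optimal set, and define

$$\mu=\inf\frac{2h(\beta)}{\operatorname{dist}(\beta)^2},\qquad \sigma=\inf\frac{\Delta(\beta)^2}{h(\beta)},$$

both over the feasible $\beta$ with $0<h(\beta)\le h^0$. The next fact is standard (compare [9], [10]).

**Proposition 1:** We have $\mu>0$, $\mu\ge\lambda_{\min}(K)$ and $\sigma\ge2\mu/N$.

**Proof.** By (5), $h(\beta)$ is the sum of the nonnegative terms $\frac12\|W-W^*\|^2$ and $g^*\cdot(\beta-\beta^*)$. The first term gives $\mu\ge\lambda_{\min}(K)$. The optimal set consists of the feasible points with $W=W^*$ and $g^*\cdot(\beta-\beta^*)=0$. Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a constant times the norm of the violation of its defining constraints. Hence, for some $c_H$,

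$$\operatorname{dist}(\beta)^2\le c_H\,(2h+h^2)\le c_H\,(2+h^0)\,h,$$

so $\mu>0$. Finally, (7) with the nearest optimum gives $h\le\frac12\Delta\sqrt N\sqrt{2h/\mu}$, that is, $\Delta^2\ge 2\mu h/N$. ∎

Let $\bar X$ be the mean pattern. The top eigenvalue $\Lambda$ of the centered kernel matrix is the least constant for which $\sum_i((X_i-\bar X)\cdot v)^2\le\Lambda\|v\|^2$ for all $v$. Thus $\Lambda\le\lambda_{\max}(K)$, and every family $\mathcal P$ of *disjoint* index pairs satisfies

$$\sum_{(i,j)\in\mathcal P}\big((X_i-X_j)\cdot v\big)^2\le2\Lambda\|v\|^2. \tag{8}$$

In particular $D^2\le2\Lambda$. Also $\Lambda\le\sum_i\|X_i-\bar X\|^2\le(N-1)D^2/2$. We set

$$\ell=\lceil\log_2(ND^2/\Lambda)\rceil,\qquad\Gamma=\Lambda\ell^2,$$

so that $2\le\ell\le\lceil\log_22N\rceil$ and $2D^2\le\Gamma$.

## III. LINEAR CONVERGENCE RATE

The rate rests on two results. The first says that the weight vector cannot travel far unless the dual value falls, however many iterations are made.

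**Theorem 1:** For all $r\le t$ we have $\|W^t-W^r\|^2\le8(h^r-h^t)$.

The second counts all the iterations in a run, clipped or not.

**Theorem 2:** Suppose that $\Delta^t\ge\theta>0$ for $r\le t<r+T$, and let $\delta=h^r-h^{r+T}$. Then

$$T\le4N+153\,\frac{\Gamma\delta}{\theta^2}+36\,\frac{\delta}{C\theta},$$

where the last term is zero if $C=\infty$.

We prove both at the end of the section, after drawing their consequences.

**Theorem 3:** Let $M=\lfloor40N+306\,\Gamma/\sigma\rfloor$. Then $h^{r+M}\le h^r/2$ for every $r\ge0$. Hence

$$\tfrac12\|W^t-W^*\|^2\le h^t\le2^{-\lfloor t/M\rfloor}h^0\qquad(t\ge0).$$

Moreover $M\le N(40+153\,\ell^2\Lambda/\mu)$, so (2) holds.

**Proof.** Suppose that $h^{r+M}>h^r/2$. Then $h^t>h^r/2$ for $r\le t\le r+M$. The definition of $\sigma$, together with (7) and $\|\beta^t-\beta^*\|_1\le NC$, shows that for these $t$

$$\Delta^t\ge\theta:=\max\Big\{\sqrt{\sigma h^r/2},\ \frac{h^r}{NC}\Big\}.$$

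Theorem 2 with $\delta\le h^r$ gives $M+1\le4N+306\,\Gamma/\sigma+36N$, a contradiction. The other assertions follow from (7) and Proposition 1. ∎

We next treat the multipliers and the KKT gap. By the KKT conditions there is a bias $b^*$ such that $\beta_i^*=\beta_i^-$ on $\mathcal A=\{i:g_i^*+b^*>0\}$ and $\beta_i^*=\beta_i^+$ on $\mathcal B=\{i:g_i^*+b^*<0\}$. The remaining indices form the set $\mathcal H$ of patterns on the supporting hyperplanes. Let $\gamma$ be the smallest nonzero value of $|g_i^*+b^*|$, with $\gamma=\infty$ if there is none. Let $d$ be the smallest nonzero distance between patterns. Part (b) below makes explicit the identification property used in [4], [6].

**Theorem 4:** (a) The sequence $\alpha^t$ converges to a dual optimum $\alpha^\infty$, and for all $t\ge0$

$$\|\alpha^t-\alpha^\infty\|_1\le\frac{10}{d}\sqrt{Mh^t}+h^t .$$

(b) For $t\ge M\lceil\log_2(1+8D^2h^0/\gamma^2)\rceil+2N$, SMO updates only indices in $\mathcal H$, and $\Delta^t\le D\sqrt{2h^t}$.

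**Proof.** (a) If $Z^k\ne0$, then (3) and $\Delta^k\ge s^k\|Z^k\|^2$ give $s^k\le\sqrt{2(h^k-h^{k+1})}/d$. If $Z^k=0$, then $\Delta^k=2$ and $s^k=(h^k-h^{k+1})/2$. Applying Cauchy–Schwarz to blocks of $M$ iterations and using Theorem 3, we get

$$\sum_{k\ge t}s^k\le\frac{\sqrt{2Mh^t}}{d}\sum_{j\ge0}2^{-j/2}+\frac{h^t}2\le\frac5d\sqrt{Mh^t}+\frac{h^t}2 .$$

Since $\|\alpha^{k+1}-\alpha^k\|_1=2s^k$, the sequence converges at the stated rate. Its limit is optimal because $h^t\to0$.

(b) From iteration $M\lceil\log_2(1+8D^2h^0/\gamma^2)\rceil$ on we have $h^t<\gamma^2/(8D^2)$, and so $D\|W^t-W^*\|<\gamma/2$. Therefore

$$g_i^t-g_j^t>\gamma/2\quad\text{if } i\in\mathcal A,\ j\notin\mathcal A,\ \text{ or if } i\notin\mathcal B,\ j\in\mathcal B. \tag{9}$$

No such iteration has $L^t\in\mathcal A$. Otherwise (9) would force $\beta_j^t=\beta_j^+$ for all $j\notin\mathcal A$. Then $\beta^t\ge\beta^*$ componentwise, so $\beta^t=\beta^*$ by the equality constraint, and SMO would have stopped. Symmetrically, $U^t\notin\mathcal B$.

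While some variable in $\mathcal A$ is above its lower bound, (9) gives $U^t\in\mathcal A$ and $\Delta^t>\gamma/2$. The iteration is then clipped, since (4) would give a decrease larger than $h^t$. During this phase the variables in $\mathcal A$ only decrease and the others only increase. Each variable therefore reaches a bound at most once, and the phase lasts at most $N$ iterations. Afterwards no index of $\mathcal A$ is updated.

The same argument disposes of $\mathcal B$ in at most $N$ further iterations. From then on $g^*_{U^t}=g^*_{L^t}$, so $\Delta^t=Z^t\cdot(W^t-W^*)\le D\sqrt{2h^t}$. ∎

It remains to prove the two key results.

**Proof of Theorem 1.** Choose $m\in\{r,\dots,t\}$ with $\Delta^m$ smallest. For $k\in\{r,t\}$, sum over the iterations $j$ leading from the earlier of $\beta^k,\beta^m$ to the later. By (6) and (3),

$$g^m\cdot(\beta^m-\beta^k)\le\Delta^m\sum_js^j\le\sum_js^j\Delta^j\le2|h^k-h^m| .$$

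Now (5) gives $\|W^r-W^m\|^2\le6(h^r-h^m)$ and $\|W^t-W^m\|^2\le2(h^m-h^t)$. The triangle and Cauchy–Schwarz inequalities yield $\|W^t-W^r\|^2\le(6+2)(h^r-h^t)$. ∎

**Proof of Theorem 2.** We first show that the only iterations that are hard to count are those at which the order of two gradient components has been reversed. We then bound the number of reversals by Theorem 1 and (8). All iterations below belong to the given run.

*Step 1: classification.* Call an iteration *full* if it is unclipped or if $s^t\ge C/2$. By (3) and (4), the number $n_1$ of full iterations satisfies

$$n_1\le\frac{2D^2\delta}{\theta^2}+\frac{4\delta}{C\theta}\le\frac{\Gamma\delta}{\theta^2}+\frac{4\delta}{C\theta}. \tag{10}$$

Any other iteration is clipped with $s^t<C/2$. A variable that starts it at a bound cannot reach the opposite bound, so at least one of the two variables starts free.

If both start free, we call the iteration a *merge*. It lowers the number of free variables. If exactly one starts free, we call it a *swap*. The free variable then lands on a bound and the other becomes free. A full iteration frees at most two variables, so the number of merges is $n_2\le N+2n_1$.

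Swaps have the following property:

$(*)$ *If two successive updates of a variable are both swaps, they move it in opposite directions.*

This is clear if the first swap puts the variable on a bound. Otherwise it leaves the variable free, at distance less than $C/2$ from the bound it came from. The second swap takes it to a bound by a step shorter than $C/2$, and this must be the same bound.

For a swap $t$, let $\tau(t)$ be the last earlier iteration that updates $U^t$ or $L^t$. Call $t$ a *reversal* if $\tau(t)$ exists and is a swap. At most $N/2$ swaps have no $\tau(t)$, and each iteration equals $\tau(t)$ for at most two values of $t$. Hence at most $N/2+2(n_1+n_2)$ swaps are not reversals. If there are $n_3$ reversals, then

$$T\le3(n_1+n_2)+N/2+n_3\le4N+9n_1+n_3. \tag{11}$$

*Step 2: a reversal requires $W$ to move.* Let $t$ be a reversal, and write $\tau=\tau(t)$, $U=U^t$, $L=L^t$. We claim that $g_U^\tau\le g_L^\tau$. By $(*)$ there are three cases.

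1) Iteration $\tau$ updates both indices. Then $L^\tau=U$ and $U^\tau=L$, and the claim holds.

2) It updates only $U$. Then $L^\tau=U$. Since $\beta_L^\tau=\beta_L^t<\beta_L^+$, the index $L$ was a candidate for $L^\tau$, and the claim follows.

3) It updates only $L$. Then $U^\tau=L$. Since $\beta_U^\tau=\beta_U^t>\beta_U^-$, the index $U$ was a candidate for $U^\tau$, and the claim follows.

Consequently

$$Z^t\cdot(W^t-W^{\tau(t)})=(g_U^t-g_L^t)-(g_U^\tau-g_L^\tau)\ge\theta. \tag{12}$$

*Step 3: measuring time by dual decrease.* Put $\xi=\theta^2/(128D^2)$ and $x_t=(h^r-h^t)/\xi$, a strictly increasing sequence. Let $V$ be the piecewise linear path on $[0,\delta/\xi]$ with $V(x_t)=W^t$. For $x\le x'$, the vector $V(x')-V(x)$ is a convex combination of differences $W^{k'}-W^k$ with $k\le k'$, and $x'-x$ is the same combination of the $x_{k'}-x_k$. Theorem 1 and convexity give

$$\|V(x')-V(x)\|^2\le8\xi(x'-x). \tag{13}$$

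For an interval $I=[x,x')$ write $V(I)=V(x')-V(x)$. Attach to each reversal the interval $J_t=[\lfloor x_{\tau(t)}\rfloor,\lfloor x_t\rfloor)$. By (13), rounding one endpoint changes the left side of (12) by at most $D\sqrt{8\xi}=\theta/4$. Thus

$$Z^t\cdot V(J_t)\ge\theta/2. \tag{14}$$

If two reversals $t<t'$ share an index, then $t\le\tau(t')$, so $J_t\cap J_{t'}=\emptyset$. In other words, *reversals whose intervals have a common point use disjoint pairs*.

*Step 4: counting reversals.* No point lies in more than $N/2$ of the intervals, so $\sum_t|J_t|\le N\delta/(2\xi)$. The number of reversals with $|J_t|\ge2^\ell$ is therefore at most

$$\frac{N\delta}{2^{\ell+1}\xi}=\frac{64ND^2\delta}{2^\ell\theta^2}\le\frac{64\Lambda\delta}{\theta^2}\le\frac{16\Gamma\delta}{\theta^2}.$$

Every other $J_t$ has a partition $\mathcal J_t$ into dyadic intervals $[k2^j,(k+1)2^j)$ with $0\le j<\ell$, with at most two of each length. By (14) and Cauchy–Schwarz,

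$$\frac{\theta^2}4\le2\ell\sum_{I\in\mathcal J_t}\big(Z^t\cdot V(I)\big)^2. \tag{15}$$

For a fixed dyadic $I$, the reversals with $I\in\mathcal J_t$ use disjoint pairs. Hence (8) and (13) give

$$\sum_{t:\,I\in\mathcal J_t}\big(Z^t\cdot V(I)\big)^2\le16\Lambda\xi|I|.$$

For each of the $\ell$ lengths, the dyadic intervals inside $[0,\delta/\xi]$ have total length at most $\delta/\xi$. The right sides of (15) therefore add up to at most $32\ell^2\Lambda\delta$, and there are at most $128\,\Gamma\delta/\theta^2$ such reversals.

Altogether $n_3\le144\,\Gamma\delta/\theta^2$. Inserting this and (10) into (11) proves the theorem. ∎

## IV. SHARPNESS OF THE RATE

If $K$ has condition number at most $\kappa$, then $\Lambda/\mu\le\kappa$. Theorem 3 then gives $h^t\le\epsilon h^0$ after $O(\kappa N\log^2N\log(1/\epsilon))$ iterations. This is optimal in the three parameters simultaneously.

**Theorem 5:** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\kappa\ge48$, $0<\epsilon\le1/4$ and $C\in(0,\infty]$. Then there is a linearly separable sample of size $N$, whose kernel matrix is positive definite with condition number at most $\kappa$, and a feasible starting point for which

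$$h^t>\epsilon h^0\qquad\text{for all }\ t\le c\,\kappa N\ln^2N\,\ln(1/\epsilon).$$

No ties occur in the selection of pairs during these iterations.

In the example, pairs of patterns with large multipliers perform a slow zigzag. Pairs with tiny multipliers are coupled to them so that each zigzag step triggers, on average, a number of swaps of order $\log^2N$. We first build the coupling.

Let $R$ be the largest power of two not exceeding $(\ln N/144)^2$, and set

$$p=\Big\lfloor\frac{N-1}{14R}\Big\rfloor,\quad m=pR,\quad n=3m,\quad\rho=1-\frac6\kappa,\quad q=\rho^{1/n},\quad S=\sum_{w=1}^p\frac1w .$$

For $N_0$ large we have $R\ge2$, $p\ge\sqrt N$ and $m\ge N/15$. It follows that $S\ge\ln p\ge72\sqrt R$. Since $\rho\ge7/8$, we also have $1-q\le1/(7n)$.

Define $\phi$ on the integers by

$$\phi(v)=\phi(1-v)=\frac1S\sum_{w=v}^p\frac1w\qquad(v\ge1).$$

Thus $\phi(0)=\phi(1)=1$, all other values lie in $[0,1-1/S]$, and $\phi$ vanishes outside $[1-p,p]$. The difference $\phi(v)-\phi(v+1)$ equals $1/(Sv)$ for $1\le|v|\le p$ and is zero otherwise.

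Let $H$ be an $R\times R$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal columns. The $m$ *small indices* are the pairs $i=(a,j)$ with $0\le a<R$ and $p\le j<2p$. Put

$$P_i(3pb+u)=H_{ab}\,\phi(u-j)\qquad(0\le b<R,\ 0\le u<3p),$$

and extend $P_i$ to all integers by $P_i(k+n)=-P_i(k)$. Let

$$B_{ik}=P_i(k)-qP_i(k+1),$$

let $B$ be the $m\times n$ matrix formed by the columns $0\le k<n$, and let

$$A=\begin{pmatrix}I&-\rho I&B^T\\-\rho I&I&-B^T\\B&-B&I\end{pmatrix}.$$

The first $2n$ indices of $A$ are the *large indices*, which we identify with the integers modulo $2n$. The last $m$ are the small ones. Note that $A_{ik}=B_{ik}$ for $i$ small and $k$ large.

**Proposition 2:** The spectrum of $A$ lies in $[6/\kappa,5/2]$.

**Proof.** Since $\phi(-j)=\phi(3p-j)=0$, the matrix with entries $P_i(k)-P_i(k+1)$, $0\le k<n$, is $H\otimes Q$, where $Q_{ju}=\phi(u-j)-\phi(u-j+1)$. The norm of the Toeplitz matrix $Q$ is at most the maximum modulus of its symbol, so

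$$\|Q\|\le\frac2S\sup_{0<x\le\pi}\Big|\sum_{w=1}^p\frac{\sin wx}{w}\Big|\le\frac{2(1+\pi)}S<\frac9S .$$

Here the terms with $w\le1/x$ contribute at most $1$, and summation by parts bounds the rest by $x/\sin(x/2)\le\pi$. As $|P_i|\le1$,

$$\|B\|\le\frac{9\sqrt R}S+(1-q)\sqrt{mn}\le\frac18+\frac1{7\sqrt3}<\frac14 .$$

The vectors $(v,v,0)$ are eigenvectors of $A$ with eigenvalue $1-\rho=6/\kappa$. On their orthogonal complement, $A$ is $\operatorname{diag}((1+\rho)I,I)$ plus a matrix of norm $\sqrt2\|B\|<1/2$. ∎

We next prescribe the swaps. For a small index $i$ let $\omega_i(k)=-P_i(k')$, where $k'$ is the largest integer $k'\le k$ with $|P_i(k')|=1$. The sign vector $\omega(k)$ has period $2n$. Let

$$F_k=\{i:\omega_i(k)\ne\omega_i(k-1)\}.$$

The function $P_i$ takes the values $\pm1$ only on plateaus of length two, and $\omega_i$ can change only at the first point of a plateau, where $u=j$. Hence

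$$|F_k|\le R,\qquad P_i(k)=P_i(k+1)=\omega_i(k-1)\quad(i\in F_k). \tag{16}$$

Consecutive columns of $H$ differ in $R/2$ entries. So for every integer $e$,

$$\sum_{en\le k<(e+1)n}|F_k|\ge\frac{pR(R-1)}2=\frac{m(R-1)}2. \tag{17}$$

**Proof of Theorem 5.** We first take $C\ge3$, allowing $C=\infty$. Let $\zeta>0$ be a small parameter. All $O(\cdot)$ terms below refer to $\zeta\to0$ with $N,\kappa,\epsilon$ fixed.

*Step 1: the intended gradients.* Give the small indices distinct masses $\eta_i\in[\zeta^2,2\zeta^2]$. For $k\ge0$ and a sign vector $\omega$, define $G(k,\omega)$ by

$$G_i=\zeta q^kP_i(k)+\tfrac12\eta_i\omega_i\qquad(i\text{ small}),$$

$$G_r=\zeta\chi_r(k)+\tfrac12\sum_{i\text{ small}}B_{ir}\,\eta_i\,(\omega_i-\omega_i(r))\qquad(r\text{ large}).$$

Here $\chi_r(k)=q^{k'}$ if $r\equiv k'\pmod{2n}$ for some $k'$ with $k\le k'<k+n$, and $\chi_r(k)=0$ otherwise. Write $A_i$ for column $i$ of $A$, and $\omega^{(i)}$ for $\omega$ with its $i$th sign reversed. The definitions and $q^n=\rho$ give

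$$G(k,\omega^{(i)})=G(k,\omega)-\eta_i\omega_iA_i,\qquad G(k+1,\omega)=G(k,\omega)-\zeta q^kA_k. \tag{18}$$

*Step 2: the sample.* For each index $i$ of $A$ take two positive patterns $(i,z)$, $z=\pm1$. To these $14m$ patterns add $N-1-14m$ positive padding patterns and one negative pattern, indexed by $0$. The kernel matrix $K_+$ of the positive patterns has entries

$$K_{(i,z),(j,z')}=\tfrac12\,(I+zz'A)_{ij},$$

and a separate identity block for the padding. Call a vector *odd* if it has opposite entries on $(i,1)$ and $(i,-1)$ for all $i$ and vanishes elsewhere. Then $K_+$ acts as $A$ on odd vectors and as the identity on their orthogonal complement.

We say that SMO is in *state* $(k,\omega)$ if two conditions hold:

- For each small $i$, the patterns $(i,\omega_i)$ and $(i,-\omega_i)$ have multipliers $\eta_i$ and $0$.
- For each index $i$ of $A$, we have $g_{(i,z)}=-1+zG_i(k,\omega)$.

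We arrange to start in state $(0,\omega(-1))$. The initial vector $\alpha_+$ of positive-class multipliers has the prescribed small entries, equals $1/(2n)$ on the $4n$ large patterns, and vanishes on the padding. Feasibility requires $\alpha_0=2+\sum_i\eta_i$. Let $v$ be the odd vector with entries $zG_i(0,\omega(-1))$, and complete the kernel matrix as

$$K=\begin{pmatrix}K_+&\nu\\ \nu^T&K_{00}\end{pmatrix},\qquad\nu=\frac{K_+\alpha_+-v}{\alpha_0},\qquad K_{00}=\frac{2+\nu\cdot\alpha_+}{\alpha_0}.$$

The initial gradient $K\beta-y$ is then $-1+v$ on the positive patterns, as required, and $g_0=-1$.

Let $\bar\alpha$ be the limit of $\alpha_+$ as $\zeta\to0$. It is orthogonal to the odd vectors, and $\|\bar\alpha\|^2=1/n$. Hence $\nu=\bar\alpha/2+O(\zeta)$ and $K_{00}\to1+1/(4n)$. The limit of $K$ acts as $A$ on odd vectors. On their orthogonal complement it differs from the identity by at most $1/(2\sqrt n)+1/(4n)\le1/2$ in norm. By Proposition 2, this limit has condition number at most $5\kappa/12$.

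So for small $\zeta$, the matrix $K$ is positive definite with condition number at most $\kappa$. It is the Gram matrix of linearly independent patterns, which are linearly separable.

*Step 3: the run.* Fix an integer $\bar k$. We claim that, for small $\zeta$, SMO passes through stages $k=0,\dots,\bar k-1$ of the following form. Stage $k$ starts in state $(k,\omega(k-1))$, makes one swap for each $i\in F_k$, and ends with an unclipped step of length $\zeta q^k$ from $(k,1)$ to $(k,-1)$.

We argue by induction on the iterations. So far the multipliers have changed by an odd vector of norm $O(\zeta)$. Hence the large multipliers are still positive, all multipliers are below $3$, and the padding gradients still equal $-1$. Since $\bar\alpha$ is orthogonal to odd vectors, $g_0=-1+O(\zeta^2)$.

The current state is $(k,\omega)$, where $\omega$ differs from $\omega(k)$ exactly on the set $F\subseteq F_k$ of pending swaps. By (16), the components of $G$ are as follows.

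1) For $i\in F$ we have $G_i=\omega_i(\zeta q^k+\eta_i/2)$.

2) For the large index $k$ we have $G_k=\zeta q^k+(1-q)\sum_{i\in F}\eta_i$. This is less than $\zeta q^k+\zeta^2/2$, because $2R(1-q)<1/2$.

3) For small $i\notin F$ with $|P_i(k)|=1$ we have $\omega_i=-P_i(k)$, so $|G_i|=\zeta q^k-\eta_i/2$.

4) Every other index has $|G_i|\le\zeta q^k\max\{q,1-1/S\}+O(\zeta^2)$.

Thus $|G_i|$ has a unique maximizer $i$. It is the element of $F$ with the largest mass or, if $F$ is empty, the large index $k$. Put $z=\operatorname{sign}G_i$. The patterns $(i,z)$ and $(i,-z)$ have the strictly largest and strictly smallest gradients in the sample. Both are eligible, so SMO selects them.

For this pair $\|Z\|^2=2$ and $\Delta=2|G_i|$, so the step before clipping is $|G_i|$. A step of length $s$ changes $G$ by $-szA_i$. If $i\in F$, the step is clipped at $\eta_i$, and (18) shows that the new state is $(k,\omega^{(i)})$. If $F$ is empty, the step $\zeta q^k$ is unclipped, and (18) shows that the new state is $(k+1,\omega(k))$. Only finitely many iterations are involved, so a single small $\zeta$ serves for all of them. This proves the claim.

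*Step 4: the error.* Let $E=\lfloor\frac{\kappa}{14}\ln\frac1{2\epsilon}\rfloor$. The assumptions on $\kappa$ and $\epsilon$ give $E\ge\frac\kappa{56}\ln\frac1\epsilon$. Since $\ln(1/\rho)\le7/\kappa$, we also have $\rho^{2E}\ge2\epsilon$. Take $\bar k=2En$, and let $t$ be the number of iterations in the first $En$ stages.

A swap lowers $\mathcal D$ by $O(\zeta^3)$, and the last step of stage $k$ lowers it by $\zeta^2q^{2k}$. With $Y=\zeta^2\sum_{0\le k<En}q^{2k}$, we get $h^0-h^t\le4Y/3$ for small $\zeta$. The next $En$ stages lower $\mathcal D$ by at least $\rho^{2E}Y$, so $h^t\ge2\epsilon Y$. Therefore

$$\frac{h^t}{h^0}\ge\frac{2\epsilon}{2\epsilon+4/3}>\epsilon .$$

By (17), $t\ge Em(R-1)/2\ge c\,\kappa N\ln^2N\ln(1/\epsilon)$ for an absolute $c>0$. Since the error is decreasing, the theorem follows for $C\ge3$.

For $C<3$, take the example with bound $3$, and multiply $K$ by $3/C$ and the multipliers by $C/3$. This preserves the gradients, the selected pairs, the condition number and the ratios $h^t/h^0$. ∎

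## V. DISCUSSION AND CONCLUSIONS

SMO with the maximal violating pair converges linearly from its first iteration, for hard and soft margins, with no assumption of definiteness, uniqueness or nondegeneracy. Theorems 3 and 4 extend the rates of [6] for dual values, weights, multipliers and KKT gaps to this generality, with explicit constants. As in [6], the rates are geometric bounds on the sequences, not contractions at each single iteration.

Theorems 3 and 5 together show that the worst–case complexity for condition number $\kappa\ge48$ and large $N$ is $\Theta(\kappa N\log^2N\log(1/\epsilon))$. The decrease (4) alone allows $O(\kappa N\log(1/\epsilon))$ unclipped iterations, so clipping raises this bound by a factor of order exactly $\log^2N$. With a stored kernel matrix, an SMO iteration costs $O(N)$ operations and a full gradient costs $O(N^2)$. The total work is thus within the same factor of the usual bound for projected gradient descent.

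We have not tried to optimize the numerical constants, and $N_0$ in Theorem 5 is very large. The lower bound uses a specially chosen feasible starting point, and we do not know whether the squared logarithm is needed when SMO starts at $\alpha=0$. The upper bound uses the exact extremality of both selected indices, so it does not cover second order working set selection.
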